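# A Short Proof of the Consistency of Robust Rank Canonical Correlation Analysis for Multivariate Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust rank canonical correlation analysis (RRCCA) measures the association between two right-censored random vectors through Kendall's τ correlations with Kaplan–Meier weights. He, Zhou and Zou (2024) derived its consistency in growing dimension from eight lemmas, which rest on exponential inequalities for the Kaplan–Meier estimator and for U-statistics. We give a self-contained proof with two lemmas and no exponential inequality. A pair of subjects enters the estimator only when both are at risk. Conditioning on this event reduces the analysis of the weights to two binomial expectations. The argument also removes the logarithms from the growth conditions, gives the rate $(p+q)/\sqrt n$, and needs no lower bound on the probability of being at risk.

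*Key words and phrases:* Binomial distribution; Canonical correlation analysis; Inverse probability of censoring weighting; Kaplan–Meier estimator; Kendall's τ correlation.

## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) summarizes the dependence between a $p$-vector and a $q$-vector by the eigenvalues and eigenvectors of a product of four matrices. For right-censored data, He et al. (2024) proposed RRCCA, which fills these matrices with Kendall's τ correlations estimated by inverse probability of censoring weighting. Weighted versions of Kendall's τ had been used for bivariate survival times (Lakhal et al., 2009) and for variable screening (Song et al., 2014). The main theorem of He et al. states that the estimated product is consistent in spectral norm, even when $p$ and $q$ grow with the sample size $n$.

The difficulty is that Kaplan–Meier estimators appear in the denominators of the weights. The proof of He et al., the only one we know, controls all weights simultaneously. It combines the Dvoretzky–Kiefer–Wolfowitz type inequality of Bitouzé et al. (1999) with the exponential inequality of Hoeffding (1963), and takes union bounds over subjects and matrix entries. Goldberg (2019) treats weighted sample means with the same tools. Both arguments require the probability of being at risk to stay away from zero.

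In this paper, we examine one pair of subjects at a time. We fix the latent survival times and condition on the pair being at risk. The Kaplan–Meier estimator is then a product of factors $(B+2)/(N+2)$, where $B$ is conditionally binomial with $N$ trials. Two binomial expectations show that the mean squared error of its reciprocal is at most of order $E(1/R)$, where $R$ is the size of the risk set. A subject who fails with $R$ subjects at risk has at most $R$ partners, so the factor $1/R$ cancels when we sum over pairs. Markov's inequality and a routine matrix perturbation then give the theorem.

Several ingredients are classical. Successive conditioning on binomial factors goes back at least to Kaplan and Meier (1958). The reciprocal binomial moment we use is the second-order form of a standard identity (Chao and Strawderman, 1972), and the variance bound for a U-statistic is that of Hoeffding (1948). The closest precedents for our treatment of the weights are Mauro (1985), who obtains consistency of Kaplan–Meier integrals from a one-sided bound on their expectation, and Yang (1992), who uses a martingale representation to bound the mean square of the ratio of a survival function to its product-limit estimator. We invoke none of these results, and prove everything we need directly.

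Section 2 recalls the estimator, and Section 3 rewrites it and identifies its target. Section 4 states the theorem and discusses the conventions that the original statement leaves implicit. Section 5 offers closing comments, and the Appendix contains the proof.

## 2. A Brief Review of RRCCA

Let $d=p+q$, and stack the two latent vectors as $(\widetilde{\mathbf X},\widetilde{\mathbf Y})=(T_1,\ldots,T_d)$. Each $T_k$ has a continuous distribution function. It is censored by a variable $C_k\in(-\infty,\infty]$ with survival function $S_k(t)=\Pr(C_k>t)$, where $C_k=\infty$ means no censoring. For $k\ne l$, the variables $C_k$, $C_l$ and the vector $(T_k,T_l)$ are mutually independent.

For $n\ge2$ independent and identically distributed (i.i.d.) subjects, we observe $Z_k^{(i)}=\min(T_k^{(i)},C_k^{(i)})$ and $\delta_k^{(i)}=I(T_k^{(i)}\le C_k^{(i)})$. The Kaplan–Meier estimator of $S_k$ is the following product over the observed censoring times:

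$$
\widehat S_k(t)=\prod_{s\le t}\left(1-\frac{\#\{i:Z_k^{(i)}=s,\ \delta_k^{(i)}=0\}}{\#\{i:Z_k^{(i)}\ge s\}}\right).\tag{2.1}
$$

Kendall's correlation of $T_k$ and $T_l$ is $\tau_{kl}=4\Pr(T_k^{(1)}<T_k^{(2)},\,T_l^{(1)}<T_l^{(2)})-1$. For $k\neq l$, He et al. (2024) estimate it by

$$
\widehat\tau_{kl}=\frac4{n(n-1)}\sum_{i\ne j}\frac{\delta_k^{(j)}\delta_l^{(j)}I(Z_k^{(i)}>Z_k^{(j)})I(Z_l^{(i)}>Z_l^{(j)})}{\widehat S_k^2(Z_k^{(j)})\,\widehat S_l^2(Z_l^{(j)})}-1.\tag{2.2}
$$

Throughout, a fraction with zero numerator is zero. The diagonal entries are $\widehat\tau_{kk}=\tau_{kk}=1$.

Partition $(\tau_{kl})_{d\times d}$ into the blocks $\mathbf S_{\mathbf{XX}}$, $\mathbf S_{\mathbf{XY}}$, $\mathbf S_{\mathbf{YX}}$ and $\mathbf S_{\mathbf{YY}}$, and partition the symmetric matrix $(\widehat\tau_{kl})_{d\times d}$ likewise. RRCCA is the eigenanalysis of $\widehat{\mathbf S}_{\mathbf{XX}}^{-1}\widehat{\mathbf S}_{\mathbf{XY}}\widehat{\mathbf S}_{\mathbf{YY}}^{-1}\widehat{\mathbf S}_{\mathbf{YX}}$.

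## 3. Methodology

### 3.1 Square roots of the weights

Fix $k\ne l$. For $i\ne j$, define the event

$$
A_{ij}=\bigcap_{h\in\{k,l\}}\left\{T_h^{(j)}<\min\big(T_h^{(i)},C_h^{(i)},C_h^{(j)}\big)\right\}.
$$

Almost surely $T_h^{(j)}\ne C_h^{(j)}$, so the numerator in (2.2) equals $I(A_{ij})$. On $A_{ij}$ we have $Z_h^{(j)}=T_h^{(j)}$ for $h=k,l$. Put

$$
G_j=S_k(T_k^{(j)})S_l(T_l^{(j)}),\qquad \widehat G_j=\widehat S_k(T_k^{(j)})\widehat S_l(T_l^{(j)}),
$$

and let $w_{ij}=I(A_{ij})/G_j$ and $\widehat w_{ij}=I(A_{ij})/\widehat G_j$. Define

$$
\widehat\theta_{kl}=\frac1{n(n-1)}\sum_{i\ne j}\widehat w_{ij}^2,\qquad U_{kl}=\frac1{n(n-1)}\sum_{i\ne j}w_{ij}^2 .
$$

Then $\widehat\tau_{kl}=4\widehat\theta_{kl}-1$, and $4U_{kl}-1$ is the same statistic with the true weights. The square roots of $\widehat\theta_{kl}$ and $U_{kl}$ are scaled Euclidean norms, so the triangle inequality gives

$$
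\big(\widehat\theta_{kl}^{1/2}-U_{kl}^{1/2}\big)^2\le\frac1{n(n-1)}\sum_{i\ne j}(\widehat w_{ij}-w_{ij})^2.\tag{3.1}
$$

On this scale, second moments of $1/\widehat S_k$ suffice.

### 3.2 The target of estimation

Given the latent times in coordinates $k$ and $l$, the event $A_{ij}$ has probability $G_j^2\,I(T_k^{(j)}<T_k^{(i)},\,T_l^{(j)}<T_l^{(i)})$. Hence

$$
\theta_{kl}:=E(w_{ij}^2)=\Pr\big(T_k^{(j)}<T_k^{(i)},\ T_l^{(j)}<T_l^{(i)},\ G_j>0\big)\le1.\tag{3.2}
$$

He et al. (2024) work on the premise that the statistic with the true weights is unbiased, that is,

$$
\tau_{kl}=4\theta_{kl}-1\qquad(k\ne l).\tag{3.3}
$$

They assert unbiasedness in their Section 3.2, and use (3.3) in the decomposition of $\widehat\tau-\tau$ that proves their Lemma 4. By (3.2), it holds whenever $S_k(T_k)>0$ almost surely for every $k$, meaning that follow-up covers the range of the survival times.

**Remark 1.** The consistency theorem is false without this premise. Let $p=q=1$, let $T_1$ and $T_2$ be independent and uniform on $(0,2)$, and let $C_1=C_2=1$. Conditions (C1) and (C2) below hold, and $\tau_{12}=0$. However, $\theta_{12}=(3/8)^2$, so $\widehat\tau_{12}\to-7/16$ in probability by Lemma 2. The estimated product tends to $49/256$ instead of zero. Wang and Wells (2000) discuss this loss of tail information about Kendall's τ.

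## 4. Theory

Write $\|\cdot\|$ for the spectral norm. In our notation, the two conditions of He et al. (2024) read as follows.

**(C1)** For some constants $\kappa,\omega>0$, the eigenvalues of $\mathbf S_{\mathbf{XX}}$ and $\mathbf S_{\mathbf{YY}}$ are at least $\kappa$, and $\|\mathbf S_{\mathbf{XY}}\|\le1/\omega$.

**(C2)** For some constant $\nu>0$, each $C_k$ has an endpoint $u_k\le\infty$ with $\Pr(C_k>u_k)=0$ and $\Pr(C_k=u_k)\ge\nu$.

The dimensions and the distribution of the data may change with $n$, while $\kappa$, $\omega$ and $\nu$ stay fixed.

**Theorem 1.** *In the setting of Section 2, suppose that (3.3), (C1) and (C2) hold and that $(p+q)^2=o(n)$. Then $\widehat{\mathbf S}_{\mathbf{XX}}$ and $\widehat{\mathbf S}_{\mathbf{YY}}$ are invertible with probability tending to one, and*

$$
\big\|\widehat{\mathbf S}_{\mathbf{XX}}^{-1}\widehat{\mathbf S}_{\mathbf{XY}}\widehat{\mathbf S}_{\mathbf{YY}}^{-1}\widehat{\mathbf S}_{\mathbf{YX}}-\mathbf S_{\mathbf{XX}}^{-1}\mathbf S_{\mathbf{XY}}\mathbf S_{\mathbf{YY}}^{-1}\mathbf S_{\mathbf{YX}}\big\|=O_p\!\left(\frac{p+q}{\sqrt n}\right)=o_p(1).
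$$

Theorem 1 of He et al. (2024) asserts the $o_p(1)$ conclusion when $p^2\log(np^2)$, $q^2\log(nq^2)$ and $pq\log(npq)$ are all $o(n)$. These conditions imply $(p+q)^2=o(n)$, and their further requirement $n>4M\epsilon^{-2}$ does not affect a limit in $n$. Their theorem therefore follows from the one above.

**Remark 2.** Besides (3.3), we have written out three conventions on which the original argument relies. Each is needed.

1. *Continuity.* Formula (2.2) presupposes that the latent times have no ties. For two independent, uncensored, fair Bernoulli variables it tends to $-3/4$, although their correlation is zero.
2. *Unit diagonal.* Putting $k=l$ in (2.2) would correct twice for the same censoring variable, so that formula applies only off the diagonal.
3. *Uniformity in (C2).* He et al. state only that each atom is positive, which is equivalent to (C2) for a fixed distribution. For growing dimension, the proof of their Lemma 3 takes a minimum $\nu$ over the coordinates and treats it as a constant. Without such a bound, a coordinate could be censored in every subject with probability tending to one.

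**Remark 3.** The proof of Lemma 3 of He et al. also uses a positive lower bound for the survival function of $T_k$ at the observed times. Condition (C2) does not provide one, and none exists when $T_k$ is continuous and $T_k\le u_k$ almost surely. This is the natural case in which (3.3) holds. Our proof needs no such bound, and so covers this case as well.

## 5. Conclusion

We have derived the consistency of RRCCA from two binomial expectations, a count of pairs, and Markov's inequality. Small risk sets need no separate treatment, because the number of pairs they contribute offsets the error in their weights.

The premise (3.3) enters only in the last step, where it identifies the limit. If follow-up is too short for it to hold, the same proof gives Theorem 1 with $4\theta_{kl}-1$ in place of each off-diagonal $\tau_{kl}$, both in (C1) and in the conclusion. Independence between the censoring variables plays a larger role, since it lets us treat two Kaplan–Meier estimators separately. Dependent censoring would require a different argument.

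## A. Appendix

The first lemma concerns one coordinate, with the latent times held fixed. The second concerns one entry of the correlation matrix.

**Lemma 1.** *Let $t_1,\ldots,t_n$ be distinct real numbers, fix $i,j$ with $t_j<t_i$, and put $t=t_j$. Let $C^{(1)},\ldots,C^{(n)}\in(-\infty,\infty]$ be i.i.d., with no atom at any $t_m$ and with survival function $S$ satisfying $S(t)>0$. Compute $\widehat S$ by (2.1) from $Z^{(m)}=\min(t_m,C^{(m)})$ and $\delta^{(m)}=I(t_m\le C^{(m)})$, and let $R=\#\{m:Z^{(m)}\ge t\}$. If $E_*$ denotes expectation given $\{C^{(i)}>t,\ C^{(j)}>t\}$, then*

$$
E_*\{\widehat S(t)^{-2}\}\le S(t)^{-2},\qquad E_*\{\widehat S(t)\}\le S(t)+2E_*(1/R).
$$

*Proof of Lemma 1.* Let $s_1<\cdots<s_r=t$ be those $t_m$ that do not exceed $t$. Put $s_0=-\infty$, so that $S(s_0)=\widehat S(s_0)=1$. For $a=1,\ldots,r$, define $\pi_a=S(s_a)/S(s_{a-1})$ and

$$
\begin{aligned}
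N_a&=\#\{m\notin\{i,j\}:t_m\ge s_a,\ C^{(m)}>s_{a-1}\},\\
B_a&=\#\{m\notin\{i,j\}:t_m\ge s_a,\ C^{(m)}>s_a\}.
\end{aligned}
$$

Including $i$ and $j$, there are $N_a+2\ge R$ subjects at risk just after $s_{a-1}$. Within $(s_{a-1},s_a)$ subjects leave the risk set only through censoring, and almost surely nobody is censored at $s_a$. The factors of (2.1) in this interval therefore telescope:

$$
\widehat S(s_a)=\widehat S(s_{a-1})\,\frac{B_a+2}{N_a+2}.\tag{A.1}
$$

The indicators $I(C^{(m)}>s_c)$, for $c<a$ and $m\notin\{i,j\}$, determine $N_a$ and $\widehat S(s_{a-1})$. Given these indicators, $B_a$ is binomial with parameters $N_a$ and $\pi_a$.

Let $B$ be binomial with parameters $N$ and $\pi>0$. Since $(N+2)/(B+2)\le(N+1)/(B+1)$,

$$
E\left\{\Big(\frac{N+2}{B+2}\Big)^2\right\}\le E\left\{\frac{(N+1)(N+2)}{(B+1)(B+2)}\right\}=\sum_{b=0}^N\binom{N+2}{b+2}\pi^b(1-\pi)^{N-b}\le\pi^{-2},
$$

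where the last step is the binomial theorem. By (A.1), $E_*\{\widehat S(s_a)^{-2}\}\le\pi_a^{-2}E_*\{\widehat S(s_{a-1})^{-2}\}$. Because $\pi_1\cdots\pi_r=S(t)$, the first claim follows.

Next, we have

$$
E\Big(\frac{B+2}{N+2}\Big)=\pi+(1-\pi)\frac2{N+2}.
$$

Let $e_a=E_*\{\widehat S(s_a)\}-S(s_a)$. Using (A.1), $\widehat S\le1$ and $N_a+2\ge R$, we get

$$
e_a\le\pi_a e_{a-1}+(1-\pi_a)\,2E_*(1/R).
$$

Since $e_0=0$, induction gives $e_r\le2E_*(1/R)$, which is the second claim. $\square$

**Lemma 2.** *Under (C2), for all $k\ne l$,*

$$
E\big\{(\widehat\theta_{kl}^{1/2}-\theta_{kl}^{1/2})^2\big\}\le\frac{24}{\nu^6(n-1)}.
$$

*Proof of Lemma 2.* We omit the subscripts $kl$, and write $R_{hj}=\#\{m:Z_h^{(m)}\ge Z_h^{(j)}\}$ for $h=k,l$.

Fix $i\ne j$. Let $E_*$ denote expectation given $A_{ij}$ and all latent times in coordinates $k$ and $l$. By continuity, the latent times in each coordinate are almost surely distinct and avoid the atoms of the censoring distribution. Once they are fixed, conditioning on $A_{ij}$ imposes only $C_h^{(i)},C_h^{(j)}>T_h^{(j)}$, separately for $h=k$ and $h=l$. Thus the two censoring samples remain independent, and Lemma 1 applies to each. It follows that

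$$
E_*(\widehat G_j^{-2})\le G_j^{-2},\qquad E_*(\widehat G_j)-G_j\le2E_*\Big(\frac1{R_{kj}}+\frac1{R_{lj}}\Big).\tag{A.2}
$$

For the second bound, we used $xy-x'y'=y(x-x')+x'(y-y')$ with $y,x'\in[0,1]$.

Convexity gives $1/\widehat G_j\ge1/G_j-(\widehat G_j-G_j)/G_j^2$. Applying this to the cross term of the square below, we obtain

$$
\Big(\frac1{\widehat G_j}-\frac1{G_j}\Big)^2\le\frac1{\widehat G_j^2}-\frac1{G_j^2}+\frac{2(\widehat G_j-G_j)}{G_j^3}.
$$

On $A_{ij}$ we have $T_h^{(j)}<C_h^{(j)}\le u_h$ for $h=k,l$, so $G_j\ge\nu^2$ by (C2). Take $E_*$, apply (A.2), and remove the conditioning:

$$
E\{(\widehat w_{ij}-w_{ij})^2\}\le\frac4{\nu^6}\,E\left\{I(A_{ij})\Big(\frac1{R_{kj}}+\frac1{R_{lj}}\Big)\right\}.
$$

If $A_{ij}$ occurs, then subject $i$ is counted in both $R_{kj}$ and $R_{lj}$. For each $j$, the expression in braces on the right therefore sums over $i$ to at most 2. By (3.1),

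$$
E\{(\widehat\theta^{1/2}-U^{1/2})^2\}\le\frac8{\nu^6(n-1)}.\tag{A.3}
$$

It remains to compare $U$ with its mean $\theta$. Terms $w_{ij}^2$ with disjoint index pairs are independent, and each ordered pair shares an index with fewer than $4n$ ordered pairs. Every covariance is at most $E(w_{ij}^4)\le\theta/\nu^4$. Hence $\operatorname{Var}(U)\le4\theta/\{\nu^4(n-1)\}$. If $\theta>0$, then $(U^{1/2}-\theta^{1/2})^2\le(U-\theta)^2/\theta$, and so

$$
E\{(U^{1/2}-\theta^{1/2})^2\}\le\frac4{\nu^4(n-1)}.\tag{A.4}
$$

If $\theta=0$, then $U=0$ almost surely and (A.4) still holds. The lemma follows from (A.3), (A.4), $\nu\le1$ and $(x+y)^2\le2x^2+2y^2$. $\square$

Summing Lemma 2 over the entries now yields the theorem.

*Proof of Theorem 1.* Let $\Delta_{kl}=\widehat\theta_{kl}^{1/2}-\theta_{kl}^{1/2}$ and $D=(\sum_{k\ne l}\Delta_{kl}^2)^{1/2}$. Lemma 2 and Markov's inequality give $D=O_p(d/\sqrt n)=o_p(1)$. By (3.3) and $\theta_{kl}\le1$,

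$$
|\widehat\tau_{kl}-\tau_{kl}|=4|\Delta_{kl}|\,\big|\Delta_{kl}+2\theta_{kl}^{1/2}\big|\le4|\Delta_{kl}|(D+2)\qquad(k\ne l).
$$

The spectral norm is at most the Frobenius norm. Thus each of the four estimated blocks is within

$$
\eta:=4D(D+2)=O_p(d/\sqrt n)
$$

of its population counterpart.

The event $\eta\le\kappa/2$ has probability tending to one. On this event, (C1) shows that the eigenvalues of $\widehat{\mathbf S}_{\mathbf{XX}}$ are at least $\kappa/2$, and therefore

$$
\|\widehat{\mathbf S}_{\mathbf{XX}}^{-1}-\mathbf S_{\mathbf{XX}}^{-1}\|=\|\widehat{\mathbf S}_{\mathbf{XX}}^{-1}(\mathbf S_{\mathbf{XX}}-\widehat{\mathbf S}_{\mathbf{XX}})\mathbf S_{\mathbf{XX}}^{-1}\|\le2\eta/\kappa^2 .
$$

The same holds for the $\mathbf{YY}$ block. Every factor in the two products then has norm at most $L=\max(2/\kappa,\ 1/\omega+\kappa/2)$, and corresponding factors differ by at most $\max(1,2/\kappa^2)\eta$. Replacing the four factors one at a time, we bound the norm in the theorem by $4L^3\max(1,2/\kappa^2)\,\eta=O_p(d/\sqrt n)$. $\square$
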